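# Localization and sharp isoperimetry for the distance to monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_r$-DIP of a function is its distance in $L_r(P)$ to the monotone functions. We study it for $1\le r<\infty$ on $\mathbb R^d$, ordered by a pointed closed convex cone. Suppose that $P$ has finite moments and a positive continuous density on an open convex set. We prove that the $r$th power of the DIP is an average of $r$th powers of univariate DIPs, taken along lines on which the density of $P$ is altered only by a log-concave factor. For strongly log-concave $P$, this bounds the DIP of a Lipschitz function by the $L_r$-norm of the negative part of its gradient. The constant is optimal and depends neither on the dimension nor on the order. For the coordinatewise order we solve the directed isoperimetric problem exactly, in Gaussian space and in the unit cube, and prove a conjecture of Ferreira Pinto with the best constant. For every log-concave $P$, the best constants for different $r$ are equivalent up to dimension-free factors.

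*Keywords:* Monotone functions; $L_r$-DIP; Isotonic regression; Localization; Log-concave distribution; Directed isoperimetry; Optimal transport

## 1. Introduction

Best approximation by monotone functions is a classical tool of order restricted inference (see [2]). On the line its structure is transparent: the approximant pools the function over disjoint intervals and leaves it unchanged elsewhere. In several variables the pooled regions have no simple shape, and much less is known about the size of the error.

Cuesta-Albertos, Domínguez-Menchero and Matrán [10] proposed this error, the $L_r$-DIP $D_r(P,H)$, as a measure of how far a function $H$ is from being monotone under a model $P$. Working on the line, they proved strong consistency of its sample version and showed by simulation that it depends heavily on $P$.

Two questions arise in $\mathbb R^d$. Can the DIP be reduced to the univariate one? For which $P$ must a function that seldom decreases locally be close to a monotone function? The second question matters because the sample DIP is of little use in high dimension. With independent continuous coordinates, $n$ sample points are pairwise incomparable with probability at least $1-n^22^{-d}$, and then every sample DIP vanishes.

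The second question asks for an inequality
$$D_r(P,H)\le \Lambda\,\Big(\int|\nabla^-H|^r\,dP\Big)^{1/r}, \tag{1}$$
where, for the coordinatewise order, $|\nabla^-H|^2=\sum_i\min(\partial_iH,0)^2$.

Such *directed* inequalities are the basis of monotonicity testing. Khot, Minzer and Safra [15] proved a discrete analogue with $r=1$ for Boolean functions on $\{0,1\}^d$. A logarithmic loss was removed in [21], and there are versions for grids [3], for real functions [9] and for $r=2$ [11]. For the uniform law on $[0,1]^d$, Ferreira Pinto proved (1) with $r=2$ and a universal constant [13]. For $r=1$ he proved it with the $\ell_1$-norm of the negative gradient and conjectured the Euclidean version [12]. A central limit argument may be expected to yield that version from the discrete one, with an unspecified constant. All these results concern product measures and the coordinatewise order.

In Section 3 we answer the first question. Under the regularity assumption of Section 2, Theorem 3.2.2 writes $P$ as the mean of a random probability $\nu$ carried by a line, in such a way that
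$$D_r(P,H)^r=E\,D_r(\nu,H)^r .$$
Unless $\nu$ is a point mass, its density is that of $P$ times a log-concave function.

Section 4 deals with the second question, for Lipschitz $H$. Theorem 4.1.1 proves (1) for every strongly log-concave $P$, every cone order and every finite $r$, with the optimal constant. Corollary 4.1.2 gives the exact directed isoperimetric profiles of Gaussian space and of the cube. In particular, the conjecture in [12] holds with the best constant $\frac12$.

For arbitrary log-concave $P$ we obtain a dimension-free approximation theorem of Lusin type (Theorem 4.2.1). It implies that the best constants in (1) for different $r$ are equivalent (Theorem 4.2.2). The undirected form of this equivalence is due to Buser, Ledoux [18] and E. Milman [19]. Theorem 4.3.2 is then the directed form of the theorem of Bobkov and Houdré [5] on product measures. Section 5 gives bounds for the DIP from samples whose size does not depend on $d$.

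Reduction to log-concave measures on segments is a well-known method in convex geometry [14]. We use its optimal transport version, due to Klartag [16] and, for asymmetric norms, to Ohta [20]; see also [8]. The known facts that we need are reproved in the Appendix. Our starting point is that a best approximation under a convex constraint on the gradient is itself a Kantorovich potential, and that the order in which mass moves along its rays gives one-sided bounds.

**Remark.** Throughout, $1\le r<\infty$ and "monotone" means nondecreasing for the order under consideration. The Euclidean norm is $|\cdot|$ and its closed unit ball is $B$.

## 2. Departures from monotonicity in several variables

We call a probability $P$ on $\mathbb R^d$ *regular* if it has moments of all orders and a density $p$ which is positive and continuous on an open convex set $\Omega$ and vanishes outside. It is *log-concave* if $p=e^{-V}$ on $\Omega$ with $V$ convex. It is *$\kappa$-strongly log-concave*, $\kappa>0$, if $V-\kappa|x|^2/2$ is convex. Log-concave laws are regular.

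Let $C\ne\{0\}$ be a closed convex cone with $C\cap(-C)=\{0\}$. A Borel function $G:\mathbb R^d\to\mathbb R$ is monotone if $G(x)\le G(y)$ whenever $y-x\in C$. Following [10], put
$$D_r(P,H)=\inf\{\|H-G\|_{L_r(P)}: G\text{ monotone}\}.$$
The dual cone $C^*=\{a:\langle a,v\rangle\ge0\text{ for all }v\in C\}$ has nonempty interior, and we write $|\nabla^-H|=\operatorname{dist}(\nabla H,C^*)$. The coordinatewise order corresponds to $C=C^*=[0,\infty)^d$. We denote by $\Lambda_r(P)$ the least constant for which (1) holds for all Lipschitz $H$.

The proofs require more general constraints. Let $K$ be a closed convex set with nonempty interior and support function $h_K(v)=\sup_{a\in K}\langle a,v\rangle$. Let $\mathcal F_K$ be the class of Lipschitz functions $g$ on $\mathbb R^d$ with $\nabla g\in K$ a.e. Equivalently, $g(y)-g(x)\le h_K(y-x)$ for all $x,y$. For any probability $\nu$ and $H\in L_r(\nu)$ define
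$$D_r^K(\nu,H)=\inf_{g\in\mathcal F_K}\|H-g\|_{L_r(\nu)}.$$
We shall use the following elementary properties.

(i) $|D_r^K(\nu,H_1)-D_r^K(\nu,H_2)|\le\|H_1-H_2\|_{L_r(\nu)}$.

(ii) If $0\in K$, truncating the values of a Lipschitz function $H$ does not increase $\operatorname{dist}(\nabla H,K)$. In particular $\mathcal F_K$ is stable under truncation.

(iii) For regular $P$, $D_r(P,H)=D_r^{C^*}(P,H)$. To see this, truncate and mollify a monotone function.

(iv) Consider the coordinatewise order. Let $T(x)=(T_1(x_1),\dots,T_d(x_d))$, where the $T_i$ are $C^1$ and $0<T_i'\le a$. If $T$ maps a regular law $Q$ to a regular law $P$, then $\Lambda_r(P)\le a\Lambda_r(Q)$. Indeed, $|\nabla^-(H\circ T)|\le a|\nabla^-H|\circ T$. Moreover, for bounded monotone $G$, truncating the $T_i^{-1}$ exhibits $G\circ T^{-1}$ as a bounded limit of monotone functions defined on all of $\mathbb R^d$.

A *needle* for a regular $P$ is a probability on $\Omega$ which is either a point mass, or is carried by a line and has density $pw$ with respect to length, for some log-concave $w\ge0$. A *decomposition* of $P$ is a random needle $\nu$ with $E\,\nu(A)=P(A)$ for every Borel set $A$. Any given $P$-null set is then a.s. $\nu$-null, and $\nu$ has a.s. finite moments.

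**Lemma 2.1.** *Let $\nu$ be a needle with finite moments which is not a point mass, and let $\theta$ be a unit vector along its line. Let $H$ be Lipschitz and differentiable $\nu$-a.e. There is a Lipschitz function $f$ on the line such that*
$$|f'|\le\operatorname{dist}(\nabla H,K)\quad\nu\text{-a.e.},\qquad D_r^K(\nu,H)\le\inf_{c\in\mathbb R}\|f-c\|_{L_r(\nu)}.$$

**Proof.** The interval $J=\{\langle a,\theta\rangle:a\in K\}$ has nonempty interior. Take $a,b\in K$ with $\langle a,\theta\rangle<\langle b,\theta\rangle$. A function on the line with slopes between these two numbers is the restriction of some
$$x\mapsto\langle a,x\rangle+k(\langle b-a,x\rangle),\qquad 0\le k'\le1,$$
and this function belongs to $\mathcal F_K$. Hence every Lipschitz function on the line with slopes in $\bar J$ is an $L_r(\nu)$-limit of members of $\mathcal F_K$.

Let $g$ be a primitive of the point of $\bar J$ nearest to the derivative of $H$ along the line, and take $f=H-g$. Then $|f'|=\inf_{a\in K}|\langle\nabla H-a,\theta\rangle|$ $\nu$-a.e. Both assertions follow. □

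When $K=C^*$, we have $J=[0,\infty)$ if $\theta\in C$, and $J=\mathbb R$ if neither $\theta$ nor $-\theta$ lies in $C$. Thus $D_r(\nu,H)=D_r^{C^*}(\nu,H)$ is the univariate DIP of [10] on a totally ordered line, and it vanishes on all other needles.

Finally, let $\nu$ have a log-concave density $q$ on the line, with distribution function $F$, median $m$ and $M=\sup q$. The function $q\circ F^{-1}$ is concave, since its derivative is $(\log q)'\circ F^{-1}$. Therefore $q\ge M\min(F,1-F)$, and for Lipschitz $f$
$$\int|f-f(m)|\,d\nu\le\int|f'|\min(F,1-F)\,dt\le\frac1M\int|f'|\,d\nu. \tag{2}$$

## 3. Localization of the $L_r$-DIP, $1\le r<\infty$

In this section $P$ is regular and $H\in L_r(P)$. We treat smooth constraints first and reach cones by a limiting argument.

### 3.1. The case of a smooth body

A *smooth body* is a compact convex set whose boundary is $C^\infty$ with positive curvature. Smooth bodies are stable under Minkowski addition, and they are dense among compact convex sets for the Hausdorff metric (see [22]).

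Let $K$ be a smooth body with $0$ in its interior, and let $u\in\mathcal F_K$. A pair $x\ne y$ is *tight* if $u(y)-u(x)=h_K(y-x)$. In that case $u$ is affine on $[x,y]$, with slope $h_K(\theta)>0$ in the direction $\theta=(y-x)/|y-x|$. A *ray* is a maximal open interval of a line on which $u$ has slope $h_K(\theta)$ in a direction $\theta$. We orient it by $\theta$, and write $T$ for the union of the rays.

By Theorem A.1 the rays are disjoint, their endpoints form a null set, and the conditional laws of $P$ on them are needles. For $X$ with law $P$, let $\nu$ be the conditional law on the ray through $X$ if $X\in T$, and the point mass at $X$ otherwise. This is a decomposition of $P$.

**Proposition 3.1.1.** *Let $K$ be a smooth body with $0$ in its interior. Then $H$ has a best $L_r(P)$-approximation $u$ in $\mathcal F_K$, and the decomposition associated with $u$ has the following properties.*

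(a) *$H=u$ $P$-a.e. outside $T$.*

(b) *On almost every ray, for every $\psi\in L_r(\nu)$ which is nondecreasing along the ray,*
$$\int|H-u|^r\,d\nu\le\int|H-u+\psi|^r\,d\nu .$$

(c) *$D_r^K(P,H)^r=E\,D_r^K(\nu,H)^r$.*

**Proof.** The members of $\mathcal F_K$ are uniformly Lipschitz, so $u$ exists by the Arzelà–Ascoli theorem and Fatou's lemma.

The functional $g\mapsto\int|H-g|^r\,dP$ is convex and continuous on $L_r(P)$, and $\mathcal F_K$ is convex. The first order condition for a minimum therefore provides $\varphi$ in the dual space $L_{r'}(P)$ such that $\varphi(x)$ is a.e. a subgradient of $|\cdot|^r$ at $H(x)-u(x)$, and
$$\int\varphi g\,dP\le\int\varphi u\,dP\qquad\text{for all }g\in\mathcal F_K. \tag{3}$$
Taking $g=u\pm1$ gives $\int\varphi\,dP=0$. By Hölder's inequality, $\varphi_-P$ and $\varphi_+P$ have finite first moments.

The cost $h_K(y-x)$ satisfies the triangle inequality. Kantorovich duality [24, Theorem 5.10] thus yields a coupling $\gamma$ of $\varphi_-P$ and $\varphi_+P$ with
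$$\int h_K(y-x)\,d\gamma=\sup_{g\in\mathcal F_K}\int\varphi g\,dP=\int\big(u(y)-u(x)\big)\,d\gamma,$$
where the last equality is (3).

The marginals of $\gamma$ are mutually singular, so $\gamma$-a.e. pair has $x\ne y$ and is tight. They are also absolutely continuous, so a.e. neither $x$ nor $y$ is an endpoint of a ray. Hence $x$ and $y$ lie on the same ray, with $y$ after $x$. In particular $\varphi=0$ a.e. outside $T$. Since $0$ is a subgradient of $|\cdot|^r$ only at the origin, (a) follows.

Let $R$ be a Borel union of rays, and let $s$ be rational or $-\infty$. Integrating the increment of the indicator of $R\cap\{u>s\}$ against $\gamma$ gives
$$\int_{R\cap\{u>s\}}\varphi\,dP\ge0,$$
with equality for $s=-\infty$. So on almost every ray $\int\varphi\,d\nu=0$, and $\varphi$ has nonnegative $\nu$-integral over every terminal segment. It follows that $\int\varphi\psi\,d\nu\ge0$ for bounded nondecreasing $\psi$, and by truncation for all nondecreasing $\psi\in L_r(\nu)$. Now (b) results from
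$$|H-u+\psi|^r\ge|H-u|^r+\varphi\psi .$$

If $g\in\mathcal F_K$, then $\psi=u-g$ is nondecreasing along every ray. By (a) and (b), $D_r^K(\nu,H)^r=\int|H-u|^r\,d\nu$ a.s. Taking expectations proves (c). □

### 3.2. The general case

We give the set of probabilities on $\Omega$ the topology of weak convergence, which makes it a Polish space.

**Lemma 3.2.1.** *The needles form a closed set.*

**Proof.** Let the needles $\nu_k$ converge to $\nu$. Their lines meet a fixed compact set, so a subsequence of the lines converges, and the limit line carries $\nu$.

The measures $\mu_k=p^{-1}\nu_k$ converge vaguely on $\Omega$ to $\mu=p^{-1}\nu$. By Borell's theorem [6], a nonzero Radon measure on $\Omega$ satisfies
$$\mu\big((1-t)A_0+tA_1\big)\ge\mu(A_0)^{1-t}\mu(A_1)^t$$
for all compact $A_0,A_1\subset\Omega$ and $0<t<1$ if and only if it is concentrated at a point or has a log-concave density on the affine hull of its support. Apply the inequality for $\mu_k$ to $A_0+\varepsilon B$ and $A_1+\varepsilon B$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives it for $\mu$. □

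**Theorem 3.2.2** (Localization of the $L_r$-DIP). *Let $P$ be regular, let $K$ be closed and convex with nonempty interior, and let $H\in L_r(P)$. Then*
$$D_r^K(P,H)^r=\max E\,D_r^K(\nu,H)^r, \tag{4}$$
*where the maximum is over all decompositions $\nu$ of $P$. In particular, for every cone order there is a decomposition with $D_r(P,H)^r=E\,D_r(\nu,H)^r$.*

**Proof.** For any decomposition and any $g\in\mathcal F_K$,
$$E\,D_r^K(\nu,H)^r\le E\int|H-g|^r\,d\nu=\int|H-g|^r\,dP.$$
It remains to find a decomposition satisfying the reverse inequality in (4).

Subtracting a linear function from $H$, we may assume that $0$ is interior to $K$. Choose smooth bodies $K_k\subset K$, with $0$ in their interiors, such that each compact subset of the interior of $K$ lies in $K_k$ for all large $k$. Let $\nu_k$ be the decomposition given by Proposition 3.1.1 for $K_k$ and $H$.

All the $\nu_k$ have mean $P$, so their laws are tight. By passing to a subsequence and using the Skorohod representation, we may assume that $\nu_k\to\nu$ a.s. Lemma 3.2.1 and bounded convergence show that $\nu$ is a decomposition of $P$.

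For $f\in L_r(P)$ put
$$\Psi_k(f)=\big(E\,D_r^{K_k}(\nu_k,f)^r\big)^{1/r},\qquad\Psi(f)=\big(E\,D_r^K(\nu,f)^r\big)^{1/r}.$$
The integrands are measurable: by (ii) they are upper semicontinuous in the needle when $f$ is bounded and continuous, and (i) gives the general case. By (i) and Minkowski's inequality, $\Psi_k$ and $\Psi$ are 1-Lipschitz on $L_r(P)$.

Let $f$ be bounded and continuous. If $g\in\mathcal F_K$ is bounded and $0<s<1$, the gradient of $sg$ stays in a compact subset of the interior of $K$. Hence $sg\in\mathcal F_{K_k}$ for large $k$, and
$$\limsup_kD_r^{K_k}(\nu_k,f)\le\|f-sg\|_{L_r(\nu)}.$$
Let $s\to1$ and minimize over $g$, using (ii). The upper limit is then at most $D_r^K(\nu,f)$. All these quantities are bounded by $\sup|f|$, so Fatou's lemma gives $\limsup_k\Psi_k(f)\le\Psi(f)$.

By density and the Lipschitz property, this inequality extends to $f=H$. Since $\Psi_k(H)=D_r^{K_k}(P,H)\ge D_r^K(P,H)$, the proof is complete. □

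If $G$ is a best monotone approximation to $H$ and $\nu$ attains (4), then $\int|H-G|^r\,d\nu\ge D_r(\nu,H)^r$, and the two sides have the same mean. Thus $G$ is also a best approximation on almost every needle. For $r=2$, multivariate isotonic regression coincides with univariate isotonic regression along the totally ordered needles, and equals $H$ on the others. We do not assert that the limiting needles are disjoint.

## 4. Bounds for the $L_r$-DIP in terms of the gradient

### 4.1. The strongly log-concave case

Let $c_r$ be the least constant such that
$$\inf_c\|f-c\|_r\le c_r\|f'\|_r$$
for Lipschitz $f$ under the standard normal law on the line. It is classical that $c_r<\infty$, $c_1=\sqrt{\pi/2}$ and $c_2=1$.

**Theorem 4.1.1** (Sharp directed Poincaré inequality). *Let $P$ be $\kappa$-strongly log-concave, and let $K$ be closed and convex with nonempty interior. Every Lipschitz $H$ satisfies*
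$$D_r^K(P,H)\le\frac{c_r}{\sqrt\kappa}\,\big\|\operatorname{dist}(\nabla H,K)\big\|_{L_r(P)}. \tag{5}$$
*In particular $\Lambda_r(P)\le c_r/\sqrt\kappa$ for every cone order. For the standard Gaussian law, the constant $c_r$ is optimal for each $d$, each $r$ and each $K\ne\mathbb R^d$.*

**Proof.** Take $\nu$ attaining (4). Point masses contribute nothing. Any other needle has a $\kappa$-strongly log-concave density on its line. By Caffarelli's theorem [7], it is the image of the standard normal law under a $\kappa^{-1/2}$-Lipschitz map. Lemma 2.1 then gives, a.s.,
$$D_r^K(\nu,H)^r\le(c_r/\sqrt\kappa)^r\int\operatorname{dist}(\nabla H,K)^r\,d\nu .$$
Taking expectations proves (5).

For optimality, first observe that nondecreasing functions suffice in the definition of $c_r$. Indeed, if $\tilde f'=|f'|$, then $|f-f(t_0)|\le|\tilde f-\tilde f(t_0)|$ for every $t_0$.

Let $f$ be Lipschitz and nondecreasing. Take $a\in\partial K$ with an outer unit normal $\theta$, and put
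$$H(x)=\langle a,x\rangle+f(\langle\theta,x\rangle).$$
Then $\operatorname{dist}(\nabla H,K)=f'(\langle\theta,x\rangle)$. For $g\in\mathcal F_K$, the function $g-\langle a,\cdot\rangle$ is nonincreasing in the direction $\theta$. On a line, no nonincreasing function approximates $f$ better than the best constant. Fubini's theorem gives $D_r^K(P,H)\ge\inf_c\|f-c\|_r$, as required. □

Correlated inputs are included. For instance, take $P=N(m,\Sigma)$ with $\Sigma$ nonsingular, and the coordinatewise order. A linear change of variables in (5) gives the sharp bound
$$D_r(P,H)\le c_r\,\Big\|\min_{a\in[0,\infty)^d}\big|\Sigma^{1/2}(\nabla H-a)\big|\Big\|_{L_r(P)}.$$

We turn to sets. For a Borel set $A$, let $\delta(A)$ be the infimum of $P(A\triangle U)$ over the sets $U$ with monotone indicator. Thus $0\le\delta(A)\le\frac12$. Integrating over the level sets of an approximant shows that $\delta(A)=D_1(P,I_A)$. Define the *directed perimeter* by
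$$\operatorname{Per}^-(A)=\inf\Big\{\liminf_n\int|\nabla^-H_n|\,dP:\ H_n\text{ Lipschitz},\ H_n\to I_A\text{ in }L_1(P)\Big\}.$$
This is the usual relaxed definition of perimeter, with $|\nabla^-H|$ in place of $|\nabla H|$.

**Corollary 4.1.2** (Directed isoperimetry).

(a) *If $P$ is $\kappa$-strongly log-concave, then $\operatorname{Per}^-(A)\ge\sqrt{2\kappa/\pi}\,\delta(A)$ for every cone order.*

(b) *If $P$ is uniform on $[0,1]^d$, with the coordinatewise order, then $\Lambda_r(P)\le c_r/\sqrt{2\pi}$. In particular $\operatorname{Per}^-(A)\ge2\delta(A)$, and every Lipschitz $H$ satisfies*
$$D_1(P,H)\le\frac12\int_{[0,1]^d}|\nabla^-H|\,dx .$$

(c) *Let $d\ge2$ and take the coordinatewise order. For the standard Gaussian law and for the cube, these bounds on $\operatorname{Per}^-(A)$ are attained at every value $\delta(A)\in(0,\frac12]$.*

**Proof.** Part (a) follows from (5) and (i). For (b), apply (iv) with each $T_i$ equal to the normal distribution function, whose derivative is at most $1/\sqrt{2\pi}$.

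For (c), let $p_1$ and $m$ be the density and the median of the first coordinate. Given $\delta$, choose $b\le\infty$ with $P(x_2\le b)=2\delta$, and put
$$A=\{x_1<m\}\cup\{x_2>b\}.$$
On each line parallel to the first axis with $x_2\le b$, any monotone set differs from $A$ with conditional probability at least $\frac12$. The set $U=\{x_2>b\}$ attains this and agrees with $A$ elsewhere, so $\delta(A)=\delta$.

Let $\chi_n(t)=\min(1,nt_+)$. The functions $\max\{\chi_n(m-x_1),\chi_n(x_2-b)\}$ show that $\operatorname{Per}^-(A)\le2\delta p_1(m)$. In both cases this equals the lower bound. □

### 4.2. The general log-concave case

Without strong convexity the needles may be long. The next result holds whatever their lengths are.

**Theorem 4.2.1** (Dimension-free Lusin approximation). *Let $P$ be log-concave, and let $K$ be a closed convex set containing $0$, possibly with empty interior. For every Lipschitz $H$ and every $\lambda>0$ there is a Lipschitz function $u$ with*
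$$\operatorname{dist}(\nabla u,K)\le\lambda\ \text{ a.e.},\qquad P(u\ne H)\le\frac{16}\lambda\int\operatorname{dist}(\nabla H,K)\,dP .$$

For $K=\{0\}$ and Gaussian $P$, results of this type were obtained with the gradient measured in $L_r$, $r>1$, in [1], and in $L\log L$ in [23].

**Proof.** Let $R$ be a Lipschitz constant of $H$, and put $v=\operatorname{dist}(\nabla H,K)$. Choose a smooth body $K_0$ with
$$K\cap RB\subset K_0\subset K+\tfrac\lambda2B,$$
and set $K_1=K_0+\frac\lambda2B$. Let $u$ be given by Proposition 3.1.1 for $K_1$ and $r=1$. The first assertion holds because $K_1\subset K+\lambda B$. By Proposition 3.1.1(a), it remains to bound $P(T)$.

Since $0\in K$, the projection of $\nabla H$ on $K$ has norm at most $R$, so it lies in $K_0$. On almost every ray, with direction $\theta$, we therefore have
$$(H-u)'=\langle\nabla H,\theta\rangle-h_{K_0}(\theta)-\tfrac\lambda2\le v-\tfrac\lambda2\qquad\nu\text{-a.e.}$$

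Let $W$ be the primitive of $v$ along the ray which vanishes at the median of $\nu$, and put $\psi=W-(H-u)$. Then $\psi'\ge\lambda/2$ a.e. on the interval carrying $\nu$. Proposition 3.1.1(b) gives $\int|H-u|\,d\nu\le\int|W|\,d\nu$. The needle is log-concave, so (2) yields
$$\int|\psi|\,d\nu\le2\int|W|\,d\nu\le\frac2M\int v\,d\nu,$$
where $M$ is the supremum of its density.

On the other hand, the law of $\psi$ under $\nu$ has a density bounded by $2M/\lambda$. Hence $\int|\psi|\,d\nu\ge\lambda/(8M)$. The factor $M$ cancels, and $\lambda\le16\int v\,d\nu$ on almost every ray. Averaging over the rays gives $\lambda P(T)\le16\int v\,dP$. □

**Theorem 4.2.2** (Equivalence of the directed constants). *For every log-concave $P$, every cone order and every $r$,*
$$\tfrac1{66}\Lambda_1(P)\le\Lambda_r(P)\le r\Lambda_1(P).$$
*The second inequality holds for every regular $P$.*

**Proof.** By truncation and scaling, it suffices to verify (1) for Lipschitz $H$ with values in $[0,1]$.

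We begin with the first inequality. Fix $\Lambda>\Lambda_r(P)$, a Lipschitz function $f$ and a number $S>\int|\nabla^-f|\,dP$. Apply Theorem 4.2.1 to $f$, with $K=C^*$ and $\lambda=1/(2\Lambda)$. Since $\nabla u=\nabla f$ a.e. on $\{u=f\}$,
$$\int|\nabla^-u|^r\,dP\le\lambda^{r-1}\Big(\int|\nabla^-f|\,dP+\lambda P(u\ne f)\Big)\le17\lambda^{r-1}S.$$
Hence there is a monotone $g$ with $\int|u-g|^r\,dP\le17\Lambda^r\lambda^{r-1}S$. Markov's inequality gives
$$P\big(|f-g|\ge\tfrac12\big)\le\frac{16S}\lambda+\frac{17(2\Lambda\lambda)^rS}\lambda=66\Lambda S .$$
Outside this event, the indicator of $\{g>\frac12\}$ agrees with $f$ wherever $f\in\{0,1\}$. So, if $0\le f\le1$,
$$D_1(P,f)\le66\Lambda\int|\nabla^-f|\,dP+P(0<f<1). \tag{6}$$

Apply (6) to $f_j=\min\{1,(nH-j)_+\}$, $0\le j<n$. These functions have average $H$, the $|\nabla^-f_j|$ have average $|\nabla^-H|$ a.e., and the sets $\{0<f_j<1\}$ are disjoint. As $D_1(P,\cdot)$ is convex,
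$$D_1(P,H)\le66\Lambda\int|\nabla^-H|\,dP+\frac1n .$$
Let $n\to\infty$ and $\Lambda\to\Lambda_r(P)$.

For the second inequality we may assume that $r>1$ and $D_r(P,H)>0$. Choose a Lipschitz monotone $G$, with values in $[0,1]$, such that $\|H-G\|_1\le D_1(P,H)+\varepsilon$. Put
$$f=rG+|H-G|^{r-1}(H-G).$$
Its gradient is $r|H-G|^{r-1}\nabla H$ plus a nonnegative multiple of $\nabla G$. Therefore $|\nabla^-f|\le r|H-G|^{r-1}|\nabla^-H|$.

Moreover $|rH-f|=r|H-G|-|H-G|^r$, so (i) gives $D_1(P,f)\ge\|H-G\|_r^r-r\varepsilon$. By Hölder's inequality,
$$\|H-G\|_r^r-r\varepsilon\le r\Lambda_1(P)\,\|H-G\|_r^{r-1}\,\|\nabla^-H\|_r .$$
Divide by $\|H-G\|_r^{r-1}$, use $\|H-G\|_r\ge D_r(P,H)$, and let $\varepsilon\to0$. □

The covariance of $P$ does not control these constants, so the literal directed analogue of the conjecture of Kannan, Lovász and Simonovits [14] is false. To see this, let $d\ge2$ and let $P$ be uniform on the ball of radius $R=\sqrt{d+2}$, whose covariance is the identity. Write $x=(x_1,x')$, and take a nonzero Lipschitz function $\chi(x')\ge0$ supported in $\{|x'|\le R/2\}$. For large $L$, the function
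$$H(x)=-\chi(x')x_1+L(x_2+\dots+x_d)$$
has $|\nabla^-H|=\chi$ on the ball, for the coordinatewise order. On each chord parallel to the first axis its univariate DIP is at least $\chi R\sqrt3/4$. Hence $\Lambda_r(P)\ge\sqrt{3d}/4$.

This example lives on a set of very small probability. For bounded functions a better dependence on $d$ is available. The argument parallels Bobkov's undirected bound [4].

**Proposition 4.2.3.** *Let $X$ have a log-concave law $P$, and put $\sigma^4=\operatorname{Var}|X|^2$. For every cone order and every Lipschitz $H$ with values in $[0,1]$,*
$$D_1(P,H)\le8\Big(\sigma\int|\nabla^-H|\,dP\Big)^{4/5}.$$

**Proof.** Take $\nu$ attaining (4) for $r=1$. Let $M$ be the supremum of its density, with $M=\infty$ for a point mass.

Along a line, $|x|^2$ is a monic quadratic, so it lies within $\eta$ of any given value on a set of length at most $2\sqrt{2\eta}$. Taking $\eta=1/(32M^2)$ gives $\operatorname{Var}_\nu|x|^2\ge\eta^2/2$. Thus $E\,M^{-4}\le2048\sigma^4$.

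By Lemma 2.1 and (2), $D_1(\nu,H)\le\min\{\frac12,M^{-1}\int|\nabla^-H|\,d\nu\}$. Writing $S=\int|\nabla^-H|\,dP$ and separating the needles with $M^{-1}>\tau$, we obtain
$$D_1(P,H)\le\tau S+1024\sigma^4\tau^{-4}.$$
Take $\tau=4\sigma^{4/5}S^{-1/5}$, or let $\tau\to\infty$ if $S=0$. □

Klartag and Lehec [17] proved that $\operatorname{Var}|X|^2\le c\,d$, with $c$ universal, for centered log-concave laws with identity covariance. For these laws we get $\operatorname{Per}^-(A)\ge c'd^{-1/4}\delta(A)^{5/4}$. We do not know whether the factor $d^{-1/4}$ can be removed.

### 4.3. The case of independent coordinates

Here the order is the coordinatewise one. The following lemma adapts the gradient flow argument of [11, 13].

**Lemma 4.3.1.** *If $Q$ has density $2^{-d}\exp(-\sum_i|x_i|)$, then $\Lambda_2(Q)\le2$.*

**Proof.** Let $\mathcal M_i\subset L_2(Q)$ be the closed convex cone of functions which are nondecreasing on almost every line parallel to the $i$th axis. The projection $\Pi_i$ on $\mathcal M_i$ performs univariate isotonic regression on each such line. That operation preserves pointwise inequalities (see [2]), so $\Pi_i\mathcal M_j\subset\mathcal M_j$. As $\Pi_i$ is a contraction,
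$$\operatorname{dist}(\Pi_if,\mathcal M_j)\le\|\Pi_if-\Pi_i\Pi_jf\|_2\le\operatorname{dist}(f,\mathcal M_j).$$

The convex functional $e_j=\frac12\operatorname{dist}(\cdot,\mathcal M_j)^2$ has the Lipschitz gradient $\varphi_j(f)=f-\Pi_jf$. Hence
$$e_j(f)\ge e_j(f-\varphi_i)\ge e_j(f)-\langle\varphi_i,\varphi_j\rangle,$$
and so $\langle\varphi_i,\varphi_j\rangle\ge0$.

Solve $\dot f=-\sum_i\varphi_i(f)$ with $f(0)=H$, and put $\rho^2=\sum_i\|\varphi_i(f)\|_2^2$. Then $\|\dot f\|_2\ge\rho$ and $\rho\dot\rho=-\|\dot f\|_2^2$. While $\rho>0$, this gives
$$\dot\rho\le-\|\dot f\|_2\le-\rho .$$
The path therefore has length at most $\rho(0)$ and converges to a point of $\bigcap_i\mathcal M_i$. By truncation and mollification, that point has DIP zero. Consequently
$$D_2(Q,H)^2\le\sum_i\operatorname{dist}(H,\mathcal M_i)^2 .$$

The two-sided exponential law satisfies the classical inequality $\operatorname{Var}f\le4E(f')^2$. Lemma 2.1 in dimension one then gives $\operatorname{dist}(H,\mathcal M_i)\le2\|\min(\partial_iH,0)\|_2$. □

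**Theorem 4.3.2** (Tensorization). *Let $P=P_1\otimes\dots\otimes P_d$, where each $P_i$ is regular, with density $p_i$ and distribution function $F_i$. Put*
$$a=\max_i\ \sup_{p_i(t)>0}\frac{\min\{F_i(t),1-F_i(t)\}}{p_i(t)}.$$
*For the coordinatewise order, $a\le\Lambda_1(P)\le132a$ and $\Lambda_r(P)\le132ra$.*

**Proof.** For the lower bound, apply (1) to Lipschitz approximations of the indicator of $\{x_i\le t\}$. This gives $\min\{F_i(t),1-F_i(t)\}\le\Lambda_1(P)p_i(t)$.

For the upper bound, $Q$ is log-concave, so Lemma 4.3.1 and Theorem 4.2.2 give $\Lambda_1(Q)\le132$. Let $F$ be the distribution function of a marginal of $Q$. Since $F'=\min(F,1-F)$, the maps $T_i=F_i^{-1}\circ F$ satisfy $0<T_i'\le a$. Now use (iv), and then the second inequality of Theorem 4.2.2. □

## 5. Bounding the $L_r$-DIP from a sample

The right-hand side of (1) is determined by an expectation, which can be estimated from independent observations.

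**Corollary 5.1.** *Let $P$ be regular with $\Lambda_r(P)\le\Lambda<\infty$. Let $g$ be Lipschitz with $|\nabla^-g|\le L$, and let $X_1,\dots,X_n$ be independent with law $P$.*

(a) *With probability at least $1-\alpha$, every $H\in L_r(P)$ satisfies*
$$D_r(P,H)\le\|H-g\|_r+\Lambda\Big(\frac1n\sum_{i=1}^n|\nabla^-g(X_i)|^r+L^r\sqrt{\frac{\log(1/\alpha)}{2n}}\Big)^{1/r}.$$

(b) *If $D_r(P,g)\ge\varepsilon$ and $n\ge(\Lambda L/\varepsilon)^r\log(1/\alpha)$, then with probability at least $1-\alpha$ some $\nabla g(X_i)$ lies outside $C^*$.*

**Proof.** Part (a) combines (i), (1) and Hoeffding's inequality. In (b), inequality (1) forces $P(\nabla g\notin C^*)\ge(\varepsilon/\Lambda L)^r$. □

Both situations considered in [10] are covered. For a known Lipschitz function one takes $g=H$. For a regression function one takes as $g$ a Lipschitz estimator built from an independent sample, and the first term in (a) is its error. If $P$ is only known to be $\kappa$-strongly log-concave, then $\Lambda=c_r/\sqrt\kappa$ is valid in every dimension.

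## Appendix

The following description of transport rays is known in substance [8, 16, 20]. We prove it in the form used in Section 3.1.

**Theorem A.1.** *Let $K$ be a smooth body with $0$ in its interior, let $u\in\mathcal F_K$, and let $P$ be regular. The rays of $u$ are pairwise disjoint, their union $T$ is a Borel set, and their endpoints form a Lebesgue null set. The conditional law of $P$ on almost every ray is a needle without atoms.*

**Proof.** Write $h=h_K$, which is smooth away from $0$. Let $\varrho$ be the signed distance to $\partial K$, positive outside $K$. It is convex, and smooth near $\partial K$. For a unit vector $\theta$, $\nabla h(\theta)$ is the point of $\partial K$ with outer normal $\theta$. Thus $\nabla\varrho(\nabla h(\theta))=\theta$.

*Regularity of the directions.* For $a,b>0$, let $Z_{a,b}$ be the closed set of points $z$ such that $(z-a\theta,z+b\theta)$ is tight for some unit vector $\theta$. Then $T$ is the union of these sets over rational $a,b$. For such $z,\theta$ and all $x$,
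$$h(b\theta)-h(z+b\theta-x)\le u(x)-u(z)\le h(x-z+a\theta)-h(a\theta).$$
Put $\ell_z(x)=u(z)+\langle\nabla h(\theta),x-z\rangle$. Taylor's formula near $z$, and the Lipschitz bound elsewhere, give
$$|u(x)-\ell_z(x)|\le A|x-z|^2\qquad\text{for all }x, \tag{7}$$
where $A$ depends only on $a$, $b$ and $K$.

Hence $\nabla u(z)=\nabla h(\theta)$, and $\theta=\theta(z)=\nabla\varrho(\nabla u(z))$ is determined by $z$. So the rays are disjoint.

If $z,z'\in Z_{a,b}$ are at distance $s$, then (7) gives $|\ell_z-\ell_{z'}|\le5As^2$ on $z+sB$. It follows that $|\nabla u(z)-\nabla u(z')|\le5As$. Thus $\theta$ is Lipschitz on $Z_{a,b}$.

*The Jacobian.* For nonempty $Z_{a,b}$ consider
$$\bar u(x)=\inf_{z\in Z_{a,b}}\{\ell_z(x)+A|x-z|^2\}.$$
The function $\bar u-A|x|^2$ is concave. By (7), $\bar u$ has the same value and gradient as $u$ at each point of $Z_{a,b}$. By Alexandrov's theorem [24, Theorem 14.25], for almost every $z\in Z_{a,b}$ there is a symmetric matrix $S$ with
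$$\nabla u(z')=\nabla u(z)+S(z'-z)+o(|z'-z|),\qquad z'\in Z_{a,b}.$$

Call $z\in T$ *good* if, for all rational $a,b$ with $z\in Z_{a,b}$, it is a density point of $Z_{a,b}$ and such an expansion holds. Almost every point of $T$ is good. At a good point $S$ does not depend on $a,b$, and the derivative of $\theta$ relative to these sets is
$$N=\nabla^2\varrho(\nabla u(z))\,S .$$
This is the product of a positive semidefinite matrix and a symmetric one, so its eigenvalues $\lambda_1,\dots,\lambda_d$ are real. Also $N\theta(z)=0$, because $\theta$ is constant along the ray.

Write the ray through $z$ as $\{z+t\theta(z):\alpha(z)<t<\beta(z)\}$. The functions $\alpha$ and $\beta$ are Borel, being determined by the sets $Z_{a,b}$ with rational indices.

Let $z$ be good and $\alpha(z)<t<\beta(z)$. Choose rational $a,b$ with $z\in Z_{a,b}$ and $-a<t<b$. The map $z'\mapsto z'+t\theta(z')$ sends $Z_{a,b}$ onto $Z_{a+t,b-t}$ and has a Lipschitz inverse. Since $z$ is a density point, $I+tN$ is invertible. All the factors of
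$$J_z(t)=\det(I+tN)=\prod_i(1+t\lambda_i)$$
therefore stay positive on $(\alpha(z),\beta(z))$. Hence $J_z$ is log-concave there.

*Disintegration.* By Fubini's theorem, for each $i$ there is a countable dense set of levels $c$ such that almost every point of $T\cap\{x_i=c\}$ is good, for Lebesgue measure on that hyperplane. Enumerate these hyperplanes as $E_1,E_2,\dots$, with unit normals $n_j$. Every ray crosses one of them transversally, and we assign it to the first one that it so crosses. Let $Y_j\subset E_j$ be the Borel set of crossing points of the rays assigned to $E_j$.

The map $(y,t)\mapsto y+t\theta(y)$ is Lipschitz on bounded subsets of $(Y_j\cap Z_{a,b})\times\mathbb R$. The endpoints of the rays are the images of the graphs $t=\alpha(y)$ and $t=\beta(y)$, where these are finite. They therefore form a null set.

Between the two graphs the map is one-to-one. Since $N\theta=0$, its Jacobian is a.e. $|\langle\theta(y),n_j\rangle|J_y(t)$. For Borel $f\ge0$, the area formula gives
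$$\int_Tf\,dP=\sum_j\int_{Y_j}|\langle\theta(y),n_j\rangle|\int_{\alpha(y)}^{\beta(y)}(fp)\big(y+t\theta(y)\big)J_y(t)\,dt\,dy .$$
The conditional density on the ray through $y$ is thus proportional to $pJ_y$, as claimed. □
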